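\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PG}{\mathbf{P}(G)}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bi}{\leftrightarrow}
\numberwithin{equation}{section}

\begin{document}

\title{The Rate of Convergence of Iterative Conditional Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative conditional fitting is an algorithm for maximum likelihood
estimation of a Gaussian covariance matrix with prescribed zeros.
Chaudhuri, Drton and Richardson proved that its iterates converge if the
likelihood equations have finitely many solutions. We remove this hypothesis
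and determine the worst-case rate. For $p$ variables, any pattern of zeros,
any positive definite sample covariance matrix and any starting value, the
error after $r$ iterations is $O(r^{-\alpha})$ with $\alpha=6^{-2p^2-3p}$.
Conversely, there are models and data for which the algorithm, started at the
identity matrix, approaches an isolated global maximum at the exact rate
$r^{-\alpha}$ with $\alpha\le 2^{-cp^2}$. The optimal exponent is therefore
$2^{-\Theta(p^2)}$. We also characterize the patterns of zeros for which
convergence is always geometric.\\[0.1cm]
{\scriptsize {\em Some key words}: Covariance graphs; Iterative conditional
fitting; {\L}ojasiewicz inequality; Maximum likelihood estimation; Rate of
convergence; Seemingly unrelated regressions}
\end{abstract}

\section{Introduction}

This paper is concerned with the speed at which a covariance matrix with
prescribed zeros is fitted by the Iterative Conditional Fitting (ICF)
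algorithm of \citet{cdr}. The algorithm maximizes the Gaussian likelihood over
one row and column of the matrix at a time. As an illustration, take four
variables, and let the pattern of zeros and the sample covariance matrix be
\begin{equation}\label{eq:intro}
\Sigma=\begin{pmatrix}
\sigma_{11}&0&\sigma_{13}&0\\
0&\sigma_{22}&0&\sigma_{24}\\
\sigma_{13}&0&\sigma_{33}&\sigma_{34}\\
0&\sigma_{24}&\sigma_{34}&\sigma_{44}
\end{pmatrix},\qquad
S=\begin{pmatrix}1&0&0&1\\0&1&1&0\\0&1&2&0\\1&0&0&2\end{pmatrix}.
\end{equation}
The covariance graph, whose edges mark the unrestricted covariances, is the
path $1\bi3\bi4\bi2$. We shall see that the maximum likelihood estimate is
unique and equal to $\diag(1,1,2,2)$. Nevertheless, for an open set of
starting values the error of ICF after $r$ iterations is of exact order
$r^{-1/2}$. This raises the question of how much worse the behaviour can be
with more variables.

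The convergence theorem of \citet{cdr} shows that all accumulation points of
ICF solve the likelihood equations, and that the iterates converge if there
are only finitely many solutions. It gives no rate, and its finiteness
hypothesis can fail; see Example~\ref{ex:small}.

We show in Theorem~\ref{thm:upper} that ICF always converges, and that with
$p$ variables its error is $O(r^{-\alpha})$ for $\alpha=6^{-2p^2-3p}$. This
part combines established techniques with a description of the likelihood by
quadratic equations. Our main result, Theorem~\ref{thm:lower}, is that an
exponent this small is needed. We construct a graph and data for which ICF,
run from the identity matrix, converges to an isolated global maximum at the
exact rate $r^{-\alpha}$ with $\alpha\le2^{-cp^2}$. Thus, if $\alpha_p$ is the
supremum of the exponents that are valid for all graphs on $p$ vertices, all
data and all starting values, then
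\begin{equation}\label{eq:main}
\log(1/\alpha_p)=\Theta(p^2)\qquad(p\to\infty).
\end{equation}
Finally, Theorem~\ref{thm:geom} shows that convergence is geometric for all
data and starting values if and only if no four vertices of the graph induce
a path or a cycle.

\section{Covariance graph models and their fitting}\label{sec:model}

\subsection{Gaussian model}

Let $G$ be a graph with vertex set $V=\{1,\dots,p\}$, $p\ge2$, and $m$ edges.
We write $\PG$ for the convex cone of positive definite matrices
$\Sigma=(\sigma_{ij})$ with $\sigma_{ij}=0$ for distinct non-adjacent $i,j$.
As in \citet{cdr}, the sample covariance matrix $S$ is always assumed to be
positive definite. Every such matrix can arise from a sample of size $n>p$.
Up to an additive constant, the profile log-likelihood is $\ell=-nf/2$, where
\[
f(\Sigma)=\log\det\Sigma+\tr(\Sigma^{-1}S),\qquad \Sigma\in\PG .
\]
Gradients are taken with respect to the $p+m$ unrestricted entries, and a
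\emph{root} is a point of $\PG$ at which $\nabla f=0$. If $\lambda_j$ are the
eigenvalues of $\Sigma^{-1}S$, then
$f(\Sigma)=\log\det S+\sum_j(\lambda_j-\log\lambda_j)$. Hence the sublevel
sets of $f$ are compact, and they lie in a common compact subset of $\PG$ when
the level is bounded and $S$ varies in a compact set.

We denote the Euclidean or Frobenius norm by $\|\cdot\|$ and transposition by
a prime. The relation $A\asymp B$ means that each side is at most a constant
multiple of the other. Constants may depend on the model, the data and the
starting value, unless they are called absolute.

\subsection{Iterative conditional fitting}

Let $C\subseteq V$ be complete in $G$, and put $-C=V\setminus C$. Let
$\sigma_C$ be the vector of unrestricted entries of $\Sigma_{C,-C}$, and set
\[
B_C=\Sigma_{C,-C}(\Sigma_{-C,-C})^{-1},\qquad
\Lambda_C=\Sigma_{C,C}-B_C\Sigma_{-C,C}.
\]
Then $(\sigma_C,\Lambda_C,\Sigma_{-C,-C})$ are variation independent analytic
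coordinates on $\PG$. Listing the variables in $C$ first, we have
\begin{equation}\label{eq:split}
f=f_{-C}+\log\det\Lambda_C+\tr(\Lambda_C^{-1}T_C),\qquad
T_C=(I,-B_C)S(I,-B_C)',
\end{equation}
where $f_{-C}$ depends on $\Sigma_{-C,-C}$ only. The \emph{update} of $C$
consists of two half-steps, each of which changes one of the three
coordinates. The first minimizes the strictly convex quadratic function
$\sigma_C\mapsto f$. The second minimizes over $\Lambda_C$, which amounts to
setting $\Lambda_C=T_C$.

Fix a list of complete sets that cover $V$. One \emph{iteration} of ICF
updates these sets in turn, and $\Sigma^{(r)}$ is the result of $r$ iterations
from $\Sigma^{(0)}\in\PG$. The list $\{1\},\dots,\{p\}$ gives \emph{univariate}
ICF, in which the update of $i$ is the unique minimizer of $f$ for fixed
$\Sigma_{-i,-i}$. Other lists give the multivariate algorithm of \citet{cdr}.
Our statements apply to every list unless we say otherwise. An iteration
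depends analytically on $(\Sigma,S)$, fixes every root, and commutes with
rescaling of the variables.

\section{Existing convergence results}

\subsection{Results on the likelihood and on ICF}

The theorem of \citet{cdr} rests on the analysis of iterated partial
maximization in \citet{de}. The algorithm was extended to structural equation
models by \citet{der} and \citet{dfw}, again with guarantees about
accumulation points. The likelihood can be multimodal \citep{dr04}.
\citet{zur} showed that it is strictly concave where $2S-\Sigma$ is positive
definite, and that this region is likely to contain the maximum when the model
is true and the sample is large. \citet{stz} count and compute the solutions
of the likelihood equations for generic data. We know of no rate for ICF that
covers all data, and of no earlier lower bound.

\subsection{Gradient inequalities}

Near a critical point $x_*$, an analytic function $f$ satisfies
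\begin{equation}\label{eq:loj}
\|\nabla f(x)\|\ge c\,|f(x)-f(x_*)|^{1-1/\mu}
\end{equation}
for some $c>0$ and $\mu\ge2$ \citep{loj}. The inequality remains true, with
another $c$, if we increase $\mu$ or change coordinates. We use the following
theorem of \citet{dk}: \emph{for a real polynomial of degree $d\ge2$ in $k$
variables, \eqref{eq:loj} holds near every critical point with}
\begin{equation}\label{eq:dk}
\mu=d(3d-3)^{k-1}.
\end{equation}
\citet{csz} apply this bound to matrices under rank constraints. For
structured functions the best exponent is a separate question, which is
studied for matrix factorization by \citet{era}.

It is well known that \eqref{eq:loj} yields convergence and rates for descent
methods \citep{ama,ab}, including block coordinate methods \citep{xy}. We
record the version that we need. Call $(x_r)$ a \emph{$\kappa$-descent
sequence} for $f$, where $\kappa>0$, if for all $r\ge0$
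\begin{equation}\label{eq:desc}
f(x_r)-f(x_{r+1})\ge\kappa\bigl(\|x_{r+1}-x_r\|^2+\|\nabla f(x_r)\|^2\bigr).
\end{equation}
This property survives a change of coordinates on a compact set, with another
$\kappa$. Given a neighbourhood $\mathcal N$ of $x_*$, we also consider the
condition
\begin{equation}\label{eq:above}
f(x_r)\ge f(x_*)\quad\text{whenever $r=0$ or $x_{r-1}\in\mathcal N$}.
\end{equation}

\begin{lemma}\label{lem:kl}
Assume \eqref{eq:loj} near $x_*$, and fix $\kappa$ and $\mathcal N$. There is a
neighbourhood of $x_*$ such that every $\kappa$-descent sequence that starts in
it and satisfies \eqref{eq:above} stays in $\mathcal N$ and has a limit
$x_\infty$. If $\mu>2$, then with $\alpha=1/(\mu-2)$,
\[
\|x_r-x_\infty\|=O(r^{-\alpha}),\qquad f(x_r)-f(x_*)=O(r^{-1-2\alpha}).
\]
If $\mu=2$, both quantities tend to zero geometrically.
\end{lemma}

\begin{proof}
Shrink $\mathcal N$ to a closed ball on which \eqref{eq:loj} holds, and put
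$e_r=f(x_r)-f(x_*)$. Suppose $x_0,\dots,x_r\in\mathcal N$. If $e_r=0$, the
sequence is constant from then on. Otherwise concavity and \eqref{eq:desc}
give
\[
e_r^{1/\mu}-e_{r+1}^{1/\mu}\ge\mu^{-1}e_r^{1/\mu-1}(e_r-e_{r+1})
\ge(2\kappa c/\mu)\,\|x_{r+1}-x_r\|.
\]
By summation, a sequence that starts close to $x_*$ stays in $\mathcal N$ and
converges, and $\|x_r-x_\infty\|=O(e_r^{1/\mu})$. Moreover,
$e_r-e_{r+1}\ge\kappa c^2e_r^{2-2/\mu}$. For $\mu=2$ this is geometric decay.
For $\beta=1-2/\mu>0$, convexity gives
$e_{r+1}^{-\beta}-e_r^{-\beta}\ge\beta\kappa c^2$, so that
$e_r=O(r^{-1/\beta})$.
\end{proof}

\section{Iterative conditional fitting for arbitrary data}\label{sec:upper}

In this section we check that ICF produces descent sequences, and we then
bound the exponent $\mu$ for the likelihood.

\subsection{Progress in one iteration}\label{sec:progress}

Let $S$ and $\Sigma^{(0)}$ vary in compact sets. No half-step increases $f$, so
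all matrices visited lie in one compact subset of $\PG$, which we may take to
be convex. The following estimates are uniform on this set.

The quadratic function minimized in a first half-step has a uniformly positive
definite Hessian. A second half-step lowers $f$ by
$\sum_j(\lambda_j-1-\log\lambda_j)\asymp\|\Lambda_C-T_C\|^2$, where
$\lambda_j$ are the eigenvalues of $\Lambda_C^{-1}T_C$. In both cases the
decrease is at least a constant times the squared norm of the change in
$\Sigma$. Let $\delta$ be the sum of the norms of these changes between
$\Sigma^{(r)}$ and $\Sigma^{(r+1)}$. By the Cauchy--Schwarz inequality,
\[
f(\Sigma^{(r)})-f(\Sigma^{(r+1)})\ge c\,\delta^2
\ge c\,\|\Sigma^{(r+1)}-\Sigma^{(r)}\|^2 .
\]
In the coordinates attached to $C$, each of $\partial f/\partial\sigma_C$ and
$\partial f/\partial\Lambda_C$ vanishes after the corresponding half-step, and
hence at a point within distance $\delta$ of $\Sigma^{(r)}$. Both are Lipschitz
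functions of $\Sigma$, so both are $O(\delta)$ at $\Sigma^{(r)}$. By the chain
rule, so are the derivatives with respect to all unrestricted entries in the
rows $C$. As the sets $C$ cover $V$, we get
$\|\nabla f(\Sigma^{(r)})\|=O(\delta)$. Therefore $(\Sigma^{(r)})$ is a
$\kappa$-descent sequence, with one $\kappa$ for all $S$ and $\Sigma^{(0)}$ in
the given compact sets.

\subsection{A gradient inequality for the likelihood}

We first remove the logarithm from $f$. Let
$\mathcal U=\{U\in\PG\mid\det U=1\}$ and $g(U)=\tr(U^{-1}S)$. Writing
$\Sigma=e^ug(U)U/p$ defines coordinates $(u,U)\in\RR\times\mathcal U$, in which
\[
f=p\log\{g(U)/p\}+p(u+e^{-u}).
\]
At a root, $u=0$ and $U$ is a critical point of $g$ on $\mathcal U$. The second
term has a nondegenerate minimum at $u=0$. Hence \eqref{eq:loj} for $g$ on
$\mathcal U$ implies \eqref{eq:loj} for $f$ with the same $\mu\ge2$.

Next we remove the constraint. Suppose that $\mathcal U$ is represented locally
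as $\{x\mid\phi(x)=0\}$, where $\phi$ is a polynomial map with surjective
derivative, and that $g$ is represented by a polynomial in $x$. Put
$\mathcal L(x,y)=g(x)+y'\phi(x)$, and let $y(x)$ minimize
$\|\nabla_x\mathcal L(x,y)\|$. The function $y(x)$ is continuous. If
$\phi(x)=0$, then $\mathcal L(x,y(x))=g(x)$, and $\|\nabla\mathcal L(x,y(x))\|$
is the norm of the gradient of $g$ along $\{\phi=0\}$. Thus $g$ inherits on
$\mathcal U$ the exponent \eqref{eq:dk} of the polynomial $\mathcal L$.

We use two representations. In the first, $x$ lists the unrestricted entries
of $U$, $\phi=\det U-1$ and $g=\tr\{\operatorname{adj}(U)S\}$. Then $\mathcal L$
has degree $p+1$ in $p+m+1$ variables, and \eqref{eq:dk} is at most
$(3p)^{p+m+1}$.

In the second, $U=LL'$ is the Cholesky factorization. The variables are the
entries of two lower triangular matrices $L,\tilde L$ and scalars
$\pi_1,\dots,\pi_{p-1}$. With $\pi_0=\pi_p=1$, the constraints are the lower
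triangle of $\tilde LL=I$ together with
\[
(LL')_{ij}=0\quad(i<j,\ i\not\bi j),\qquad
\pi_i=\pi_{i-1}L_{ii}\quad(1\le i\le p).
\]
The equations for $\tilde L$ and $\pi_1,\dots,\pi_{p-1}$ determine these
variables with nonsingular Jacobian. What remains are the conditions
$U_{ij}=0$ and $(\det U)^{1/2}=1$. Their derivatives are independent, because
scaling $U$ affects only the last. The constraints and
$g=\tr(\tilde LS\tilde L')$ have degree at most two. There are $p^2+2p-1$
variables and at most $p^2+p$ constraints, so $\mathcal L$ is a cubic in fewer
than $2p^2+3p$ variables. Altogether, $f$ satisfies \eqref{eq:loj} at every
root with
\begin{equation}\label{eq:mu}
\mu=\min\bigl\{6^{2p^2+3p},\,(3p)^{p+m+1}\bigr\}.
\end{equation}

\subsection{Convergence}

By compactness, $(\Sigma^{(r)})$ has an accumulation point $\hat\Sigma$ in
$\PG$, and $f(\Sigma^{(r)})$ decreases to $f(\hat\Sigma)$. By \eqref{eq:desc},
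$\hat\Sigma$ is a root. We apply Lemma~\ref{lem:kl} with \eqref{eq:mu},
beginning at an iterate close to $\hat\Sigma$, and obtain the following result.

\begin{theorem}\label{thm:upper}
For every graph with $p$ vertices and $m$ edges, every positive definite $S$
and every starting value, ICF converges to a solution $\hat\Sigma\in\PG$ of the
likelihood equations. Moreover,
\[
\|\Sigma^{(r)}-\hat\Sigma\|=O(r^{-\alpha}),\qquad
\ell(\hat\Sigma)-\ell(\Sigma^{(r)})=O(r^{-1-2\alpha}),
\]
where $\alpha=\max\{6^{-2p^2-3p},(3p)^{-p-m-1}\}$.
\end{theorem}

\section{Models with slow convergence}\label{sec:lower}

\subsection{The idea of the construction}

Let $M\ge2$ be an integer. We say that an analytic function $f$ has an
\emph{$M$-flat minimum} at $x_*$ if
\[
f-f(x_*)\asymp t^{2M}+\|w\|^2
\]
in some local analytic coordinates $(t,w)$ centred at $x_*$, with $t$ scalar.
The classical source of such minima is a chain of equations
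$x_{\nu+1}=x_\nu^2$, each of which doubles the order of vanishing; compare
\citet{kollar}. Spending a few vertices on each equation would only give
$M=2^{O(p)}$. To reach $2^{cp^2}$ we need a chain whose length is proportional
to the number of entries of $\Sigma$.

We first show that flat minima slow down descent sequences. We then express a
chain of $h^2$ squarings through a bounded number of operations on matrices of
size $O(h)$, and rewrite these as the condition that a partly prescribed
matrix be a multiple of an orthogonal matrix. A determinant identity turns
this condition into the maximization of a likelihood. Finally, we choose the
data so that the first iteration from the identity matrix enters the slow
region.

We often use the fact that
$\|F+O(\|w\|)\|^2+\|w\|^2\asymp\|F\|^2+\|w\|^2$.

\subsection{Descent towards a flat minimum}

\begin{lemma}\label{lem:slow}
Let $f$ have an $M$-flat minimum at $x_*$, put $\alpha=1/(2M-2)$, and fix
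$\kappa$ and $\mathcal N$. There is an $\eta>0$ such that every
$\kappa$-descent sequence that satisfies \eqref{eq:above} and
\begin{equation}\label{eq:cone}
0<\|x_0-x_*\|<\eta,\qquad f(x_0)-f(x_*)<\eta\,\|x_0-x_*\|^2
\end{equation}
has $\|x_r-x_*\|\asymp r^{-\alpha}$ and $f(x_r)-f(x_*)\asymp r^{-1-2\alpha}$.
The set defined by \eqref{eq:cone} is open and non-empty, and $x_*$ is an
isolated critical point.
\end{lemma}

\begin{proof}
The Hessian in $w$ is positive definite. By the Morse lemma with parameter
$t$, we may change $w$ so that $f-f(x_*)=\varphi(t)+\|w\|^2$, where $\varphi$ is
analytic and $\varphi(t)\asymp t^{2M}$. After a change of $t$ we have
$\varphi(t)=t^{2M}$. The last two assertions follow, and \eqref{eq:loj} holds
with $\mu=2M$. By Lemma~\ref{lem:kl}, if $\eta$ is small, the sequence stays in
any prescribed neighbourhood of $x_*$, converges to $x_*$, and satisfies both
upper bounds.

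Let $(t_r,w_r)$ be the coordinates of $x_r$, and let $\delta_r$ be the length of
the step from $x_r$ to $x_{r+1}$ in these coordinates. From \eqref{eq:desc} and
the convexity of $t^{2M}$ we obtain, for some $\kappa_1\in(0,1)$,
\[
\|w_{r+1}\|^2+\kappa_1\delta_r^2
\le(1-\kappa_1)\|w_r\|^2+2M|t_r|^{2M-1}\delta_r .
\]
The last term is at most $\kappa_1\delta_r^2/2+O(t_r^{4M-2})$. So there are
constants $\theta\in(0,1)$ and $b$ such that
\begin{equation}\label{eq:rec}
\|w_{r+1}\|\le\theta\|w_r\|+b|t_r|^{2M-1},\qquad
\delta_r\le b\bigl(\|w_r\|+|t_r|^{2M-1}\bigr).
\end{equation}
Choose $\zeta<1$ with $\zeta^{2M-1}>\theta$, and put
$\epsilon=(1-\zeta)/(2b)$. For small $\eta$, all $t_r^{2M-2}$ are at most
$\epsilon\min\{1,(\zeta-\theta)/b\}$, and \eqref{eq:cone} gives $t_0\ne0$ and
$\|w_0\|\le\epsilon|t_0|$. If $\|w_r\|\le\epsilon|t_r|$, then \eqref{eq:rec}
yields $\delta_r\le(1-\zeta)|t_r|$ and therefore
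\[
|t_{r+1}|\ge\zeta|t_r|,\qquad
\|w_{r+1}\|\le\zeta\epsilon|t_r|\le\epsilon|t_{r+1}|.
\]
By induction these inequalities hold for all $r$. The ratios
$\omega_r=\|w_r\|/|t_r|^{2M-1}$ then satisfy
$\omega_{r+1}\le\zeta^{1-2M}(\theta\omega_r+b)$, so they are bounded. Hence
\begin{equation}\label{eq:step}
\delta_r=O(|t_r|^{2M-1}),
\end{equation}
and
$t_{r+1}^{2-2M}-t_r^{2-2M}\le(2M-2)(\zeta|t_r|)^{1-2M}\delta_r=O(1)$.
This gives $|t_r|\ge c\,r^{-\alpha}$, which implies both lower bounds.
\end{proof}

\subsection{Repeated squaring by matrix operations}

A \emph{program} of size $s$ and length $k$ is a sequence $Z_0,\dots,Z_k$ of
$s\times s$ matrices. The entries of the input $Z_0$ are zeros or distinct
variables, which we collect in a vector $x$. Each later matrix is obtained in
one of three ways:
\begin{enumerate}
\item[(i)] as a product of two matrices, each of them earlier or constant;
\item[(ii)] as a linear combination of two earlier matrices;
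\item[(iii)] by \emph{masking} an earlier matrix, that is, by replacing a
fixed set of its entries with zeros.
\end{enumerate}
The program computes the polynomial map $F(x)=Z_k$. A program is \emph{short}
if its length is bounded by an absolute constant. The next lemma shows that a
short program can shift every row of a matrix by a different amount.

\begin{lemma}\label{lem:shift}
Let $N=2^d-1$ and $\psi:\ZZ_N\to\ZZ_N$. Consider matrices indexed by
$\ZZ_N\times\ZZ_N$ and bordered by a zero row and a zero column. The map that
moves each entry $(i,j)$ to $(i,j+\psi(i))$ is computed by a short program of
size $2^d$. So is the map that moves $(i,j)$ to $(i+\psi(j),j)$.
\end{lemma}

\begin{proof}
Index rows and columns by the field $\FF$ with $2^d$ elements. The border has
index $0$, and $j\in\ZZ_N$ has index $\xi^j$, where $\xi$ generates the
multiplicative group.

Identify the additive group of $\FF$ with $\FF_2^d$, and let
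$\mathsf H=((-1)^{y\cdot z})_{y,z}$ be the Walsh--Hadamard matrix. Given
elements $\gamma_i\in\FF$, put $\Theta_{iz}=(-1)^{\gamma_i\cdot z}$. With $\circ$
denoting the entrywise product, the map
\[
Z\mapsto2^{-d}\{\Theta\circ(Z\mathsf H)\}\mathsf H
\]
moves entry $(i,y)$ to $(i,y+\gamma_i)$. Entrywise multiplication by a matrix
of signs is the difference of two maskings. So a short program can translate
the column index by a field element that depends on the row. The permutation
$y\mapsto y^{-1}$ of the columns, with $0^{-1}=0$, is multiplication by a
constant matrix.

For $\gamma\ne0$, consider the composition of three inversions and three
translations
\[
\pi_\gamma(y)=\gamma+\{\gamma^{-1}+(\gamma+y^{-1})^{-1}\}^{-1}.
\]
If $y\notin\{0,\gamma^{-1}\}$, the expression in braces is
$(\gamma^2y+\gamma)^{-1}$, so $\pi_\gamma(y)=\gamma^2y$. This is the identity of
\citet{hua} in characteristic two. The remaining values are
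$\pi_\gamma(0)=\gamma$ and $\pi_\gamma(\gamma^{-1})=0$.

Squaring is a bijection of $\FF$, so we may choose $\gamma_i$ with
$\gamma_i^2=\xi^{\psi(i)}$; for the border row take $\gamma_i=1$. Apply
$\pi_{\gamma_i}$ in row $i$. The result is as required, except that the entry
destined for column $\gamma_i$ sits in the border column, while column
$\gamma_i$ holds a zero. To correct this, copy the border column into all
columns by a constant matrix, mask all positions other than $(i,\gamma_i)$, add
the outcome to the result, and mask the border column. The second claim
follows by exchanging the roles of rows and columns.
\end{proof}

\begin{lemma}\label{lem:chain}
For $h\ge2$ there is a short program of size at most $6h$ that computes a map
$F$ with $F(0)=0$ for which $\|F\|^2$ has a $2^{h^2}$-flat minimum at $0$.
\end{lemma}

\begin{proof}
Take $3h<2^d\le6h$ and $N=2^d-1$. The input has a variable $x_{uv}$ at position
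$(u,v)$ for $1\le u,v\le h$. We also write $x_{uv}=x_\nu$ with $\nu=(v-1)h+u$,
and set $x_{h^2+1}=0$. By Lemma~\ref{lem:shift}, the moves
$(u,v)\mapsto(u-v,v)\mapsto(u-v,u)$ and $(u,v)\mapsto(u,u+v)$ produce matrices
$A$ and $B$ whose only non-zero entries are
\[
A_{u-v,u}=B_{u,u+v}=x_{uv}.
\]
This arrangement is borrowed from the degeneration of matrix multiplication
into independent products due to \citet{strassen}. As $N\ge3h$, reduction
modulo $N$ creates no extra terms in
\[
(AB)_{u-v,u+v}=\sum_jx_{u+j,v+j}\,x_{u+j,v-j}=x_\nu^2+E_\nu ,
\]
where variables with indices outside $\{1,\dots,h\}$ are zero and $E_\nu$
collects the terms with $j\ne0$. Every term of $E_\nu$ has a factor whose second
index exceeds $v$, and which therefore comes after $x_\nu$. In particular
$E_{h^2}=0$.

Since $N$ is odd, we can move these entries back by
$(u-v,u+v)\mapsto(u-v,2v)\mapsto(u,2v)\mapsto(u,v)$, the last move being a
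permutation of the columns. We mask all other positions. The matrix that has
$x_{\nu+1}$ in place of $x_\nu$ is a sum of two matrices $PZ_0Q$ with constant
$P$ and $Q$, one for $u<h$ and one for $u=h$. Hence a short program computes
the map with components
\[
F_\nu=x_\nu^2+E_\nu-x_{\nu+1},\qquad1\le\nu\le h^2 .
\]

The linear part of $F_\nu$ is $-x_{\nu+1}$, so $t=x_1$ and
$w=(F_1,\dots,F_{h^2-1})$ are local coordinates. On the curve $w=0$ all
variables are $O(t)$, and we claim that $x_{\nu+1}=x_\nu^2\{1+O(t)\}$ for
$\nu<h^2$. If this holds for all larger indices, then every variable after
$x_\nu$ is $O(x_{\nu+1})$. Thus $E_\nu=O(t\,x_{\nu+1})$, and $F_\nu=0$ gives the
claim for $\nu$. By backward induction it holds throughout. With $M=2^{h^2}$ we
conclude that $F_{h^2}=t^M\{1+O(t)\}+O(\|w\|)$ near the origin, whence
$\|F\|^2\asymp t^{2M}+\|w\|^2$.
\end{proof}

\subsection{Orthogonal matrices with prescribed entries}

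A \emph{pattern} is an affine space of matrices obtained by prescribing the
values of some entries and leaving all others free.

\begin{lemma}\label{lem:orth}
Let $F$ be computed by a program of size $s$ and length $k$, with $F(0)=0$, and
put $q=15(k+1)s$. There are a pattern $\mathcal R$ of $q\times q$ matrices, a
number $\rho>0$, and analytic coordinates $(x,w)$ on $\mathcal R$, centred at a
point $R_*$, such that near $R_*$
\[
\|RR'-\rho^2I\|^2\asymp\|F(x)\|^2+\|w\|^2 .
\]
\end{lemma}

\begin{proof}
We enlarge the system $F=0$ in three stages. Each stage adds variables together
with equations that determine them locally, with nonsingular Jacobian, and the
residuals of the new equations are appended to $w$. The old equations change
only by $O(\|w\|)$. Hence the sum of squared residuals remains comparable to
$\|F\|^2+\|w\|^2$ near the base point $x=0$, $w=0$.

First, treat all entries of $Z_1,\dots,Z_k$ as variables, and put
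$Z=\diag(Z_0,\dots,Z_k)$, of size $s_1=(k+1)s$. The $k$ steps of the program and
the equation $Z_k=0$ state that the $k+1$ diagonal blocks of a matrix
\[
A_1A_2-P_3ZQ_3
\]
vanish. Here $A_1$ and $A_2$ are block diagonal, $A_j$ arises from $P_jZQ_j$ by
overwriting some entries with constants, and all $P_j,Q_j$ are constant. Indeed,
the diagonal blocks of $PZQ$ can be made arbitrary linear combinations of the
$Z_i$. For a product we take the two factors as the blocks of $A_1$ and $A_2$.
For a masking we take the masked matrix and $I$, and for a linear equation we
take zeros.

Second, treat the entries of $A_1,A_2$ that were not overwritten as new
variables, and add four $s_1\times s_1$ matrices of variables $U_1,\dots,U_4$.
Put
\[
X=\begin{pmatrix}
A_1&0&0&-P_1&0&-P_3\\
0&Z&0&-I&-I&-I\\
-I&0&U_4&0&-P_2&0
\end{pmatrix},\qquad
Y=\begin{pmatrix}
A_2&I&0\\Q_3&Q_1&Q_2\\I&0&I\\0&U_1&0\\0&0&U_2\\U_3&0&0
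\end{pmatrix}.
\]
Every variable occurs exactly once in the pair $X,Y$, and
\[
XY=\begin{pmatrix}
A_1A_2-P_3U_3&A_1-P_1U_1&0\\
ZQ_3-U_3&ZQ_1-U_1&ZQ_2-U_2\\
U_4-A_2&-I&U_4-P_2U_2
\end{pmatrix}.
\]
We \emph{select} the whole second block row, the block $(3,3)$, and the entries
of the blocks $(1,2)$ and $(3,1)$ at the variable positions of $A_1$ and $A_2$,
respectively. Their vanishing defines the new variables successively. We also
select the $k+1$ diagonal blocks within the block $(1,1)$, which reproduce the
equations of the first stage.

Third, let $W$ have the size of $XY$, with zeros at the selected positions and
new variables elsewhere. Put
\[
J=\begin{pmatrix}X&W\\Y'&I\end{pmatrix},\qquad
L=\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix},\qquad
R=\begin{pmatrix}L&J\\A_3&L_3\end{pmatrix}.
\]
Here $L_1,L_2,L_3$ are lower triangular matrices of new variables, of sizes
$3s_1,3s_1,9s_1$, and $A_3$ is a $9s_1\times6s_1$ matrix of new variables. No
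variable is repeated, so $R$ ranges over a pattern of size $q$. The equation
$RR'=\rho^2I$ reads
\begin{gather*}
XY+W=0,\\
L_1L_1'+XX'+WW'=\rho^2I,\qquad L_2L_2'+Y'Y+I=\rho^2I,\\
A_3L'+L_3J'=0,\qquad A_3A_3'+L_3L_3'=\rho^2I,
\end{gather*}
where only the lower triangles of the symmetric equations are needed. The
first line consists of the selected equations and of definitions of the
variables in $W$. For large $\rho$, the second line determines invertible
$L_1,L_2$ by Cholesky factorization near the base point. The third line gives
$A_3=-L_3J'(L')^{-1}$ and then
\[
L_3\{I+J'(LL')^{-1}J\}L_3'=\rho^2I .
\]
If $L_0$ is the Cholesky factor of the matrix in braces, this is a Cholesky
equation for $L_3L_0$. The map $L\mapsto LL'$ has nonsingular derivative at
every invertible lower triangular matrix. So the Jacobian in the new variables
is nonsingular, as required.
\end{proof}

\subsection{Seemingly unrelated regressions}\label{sec:sur}

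We now turn the function $\|RR'-\rho^2I\|^2$ into a likelihood. Let $\mathcal R$
be any pattern of $q\times q$ matrices, let $\rho\ge0$, and put
$a=(1+\rho^2)^{1/2}$. The matrices
\[
K=K(R,\tilde R)=\begin{pmatrix}aI&R\\-\tilde R'&-aI\end{pmatrix},\qquad
R\in\mathcal R,\quad\tilde R\in\RR^{q\times q},
\]
form a pattern $\mathcal K$. Define a graph $G$ on $4q$ vertices as follows. The
first $2q$ vertices, the \emph{responses}, correspond to the rows of $K$ and
form a complete set. The others, the \emph{covariates}, correspond to the
columns and have no edges among them. A response and a covariate are adjacent
if the corresponding entry of $K$ is free. The matrices in $\PG$ are
parametrized by
\[
\Sigma=\begin{pmatrix}\Lambda+BDB'&BD\\DB'&D\end{pmatrix},
\]
with $\Lambda$ positive definite, $D$ positive diagonal, and $B$ supported on
the free positions of $\mathcal K$. This is a system of seemingly unrelated
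regressions in the sense of \citet{zellner}.

For any $K_0\in\mathcal K$, take as data the positive definite matrix
\[
S(K_0)=\begin{pmatrix}I+K_0K_0'&K_0\\K_0'&I\end{pmatrix},
\]
and use $K=K_0-B\in\mathcal K$ in place of $B$. Since
$(I,-B)S(K_0)(I,-B)'=I+KK'$, the function $f$ becomes
\[
\Phi(K,\Lambda,D)=\log\det D+\tr D^{-1}+\log\det\Lambda+\tr(\Lambda^{-1}T),
\qquad T=I+KK'.
\]
Note that $\Phi$ does not depend on $K_0$. The difference
$\Phi-4q-\log\det T$ is non-negative, and on compact sets it is comparable to
$\|\Lambda-T\|^2+\|D-I\|^2$.

To analyse $\det T$, put $H=K+K'$. The rows of $(I,K)$ and of $(-K',I)$ span
orthogonal complements in $\RR^{4q}$. Projecting the rows of $(K,I)$ on these
two spaces splits their Gram matrix as
\begin{equation}\label{eq:identity}
T=HT^{-1}H+(I-K^2)(I+K'K)^{-1}(I-K^2)'.
\end{equation}
For $K\in\mathcal K$, a Schur complement gives
\[
|\det H|=\det\{4a^2I+(R-\tilde R)(R-\tilde R)'\}.
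\]
So $\log|\det H|-q\log(4a^2)$ is non-negative and comparable to
$\|R-\tilde R\|^2$ on compact sets. In particular the first summand in
\eqref{eq:identity} is positive definite. Factoring it out and taking
determinants yields
\[
2\log\det T=2\log|\det H|+\log\det(I+\Xi),
\]
where $\Xi$ is positive semi-definite with $\tr\Xi\asymp\|I-K^2\|^2$ on compact
sets. Finally,
\[
I-K^2=\diag(RR'-\rho^2I,\;R'R-\rho^2I)+O(\|R-\tilde R\|),
\]
and the two diagonal blocks have equal norms. We have proved the following.

\begin{lemma}\label{lem:sur}
Let $\Phi_*=4q+q\log(4a^2)$. Then $\Phi\ge\Phi_*$ everywhere, and on compact sets
\[
\Phi-\Phi_*\asymp\|RR'-\rho^2I\|^2+\|R-\tilde R\|^2+\|\Lambda-T\|^2+\|D-I\|^2 .
\]
\end{lemma}

\begin{example}\label{ex:small}
Take $q=1$, $\rho=0$, $\mathcal R=\RR$ and $K_0=K(0,0)$. After relabelling the
variables and changing one sign, we obtain the model and data in
\eqref{eq:intro}. By Lemma~\ref{lem:sur}, $f$ has the unique minimizer
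$\diag(1,1,2,2)$, and this minimum is $2$-flat. Lemma~\ref{lem:slow} gives the
rate $r^{-1/2}$ stated in the introduction.

Take instead $q=2$, $\rho=1$ and $\mathcal R=\RR^{2\times2}$. In this model with
eight variables, the global maxima of the likelihood correspond to the
orthogonal $2\times2$ matrices and form two circles. Here the finiteness
hypothesis of \citet{cdr} fails, but Theorem~\ref{thm:upper} applies.
\end{example}

\subsection{Convergence from the identity matrix}

Let $h\ge2$ and $M=2^{h^2}$. Take $F$ from Lemma~\ref{lem:chain}, and
$\mathcal R$, $\rho$ and $R_*$ from Lemma~\ref{lem:orth}. The resulting graph has
$4q\le c_0h$ vertices, with $c_0$ absolute. By Lemma~\ref{lem:sur}, $\Phi$ has an
$M$-flat global minimum at
\[
y_*=(K_*,I+K_*K_*',I),\qquad K_*=K(R_*,R_*).
\]
For every $K_0$, Lemma~\ref{lem:slow} now gives an open set of slow starting
values. It remains to choose $K_0$ so that univariate ICF is slow from the
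diagonal matrix $\Sigma^\circ=\diag(2a^2I_{2q},I_{2q})$, whose coordinates are
$(K_0,2a^2I,I)$.

Consider first the data $S(K^\sharp)$, where $K^\sharp=K(R^\sharp,R^\sharp)$ and
$R^\sharp(R^\sharp)'=\rho^2I$. We do not require $R^\sharp\in\mathcal R$, since
translating the pattern leaves the graph unchanged. We claim that one iteration
from $\Sigma^\circ$ gives $\diag(T^\sharp,I)$, where
\[
T^\sharp=I+K^\sharp(K^\sharp)'=
\begin{pmatrix}2a^2I&-2aR^\sharp\\-2a(R^\sharp)'&2a^2I\end{pmatrix}.
\]
The update of a response $i$ fixes $D$, $\Lambda_{-i,-i}$ and all rows of $K$
but the $i$th. Let $\beta$ and $\lambda$ be the coefficients and the residual
variance in the regression of coordinate $i$ on the other coordinates under
$\Lambda$. Both are unrestricted, apart from $\lambda>0$. With coordinate $i$
listed first, the part of $\Phi$ that can vary is
\[
\log\lambda+(1,-\beta)T(1,-\beta)'/\lambda .
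\]
Its minimum over $(\beta,\lambda)$ is $1+\log\det T-\log\det T_{-i,-i}$, attained
at the regression parameters under $T$. The matrix $T_{-i,-i}$ is fixed, and
$K^\sharp$ minimizes $\det T$ by \S\ref{sec:sur}. Being unique, the update
therefore keeps $K=K^\sharp$. It replaces the conditional distribution of
coordinate $i$ under $\Lambda$ by that under $T^\sharp$.

Under $T^\sharp$, the first $q$ coordinates have conditional covariance matrix
$2a^2I-2\rho^2I=2I$ given the last $q$. They are thus conditionally independent,
and each of their regressions involves only the last $q$ coordinates. The last
$q$ coordinates have the correct covariance matrix $2a^2I$ from the outset.
Hence $\Lambda=T^\sharp$ after the first $q$ updates. We are then at a global
minimum, which the remaining updates do not move. This proves the claim.

Now let $R_\tau\in\mathcal R$ be the point with $t=\tau$ and all other flat
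coordinates zero. Then $\|R_\tau-R_*\|\asymp\tau$ and
$R_\tau R_\tau'=\rho^2I+O(\tau^2)$ as $\tau\downarrow0$. Put
$K_\tau=K(R_\tau,R_\tau)$ and take the data $S(K_\tau)$. The matrix
$R^\sharp=\rho(R_\tau R_\tau')^{-1/2}R_\tau$ satisfies the hypothesis of the claim
and differs from $R_\tau$ by $O(\tau^2)$. As an iteration depends analytically
on the data, the first iterate from $\Sigma^\circ$ has coordinates
\[
y_\tau=(K_\tau,I+K_\tau K_\tau',I)+O(\tau^2).
\]
Consequently $\|y_\tau-y_*\|\asymp\tau$, while $\Phi(y_\tau)-\Phi_*=O(\tau^4)$ by
Lemma~\ref{lem:sur}.

The data $S(K_\tau)$ stay in a compact set, and the change of coordinates
depends analytically on $\tau$. By \S\ref{sec:progress}, the coordinates of the
iterates form a $\kappa$-descent sequence for the fixed function $\Phi$, with
$\kappa$ independent of $\tau$. Condition \eqref{eq:above} holds because $y_*$ is
a global minimizer. Fix $\tau>0$ so small that $y_\tau$ satisfies
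\eqref{eq:cone}. Then Lemma~\ref{lem:slow} applies from the first iterate on,
and by continuity it also applies to starting values near $\Sigma^\circ$.

Rescaling the responses turns $\Sigma^\circ$ into the identity matrix. Given
$p\ge2c_0$, we take $h=\lfloor p/c_0\rfloor$ and add isolated vertices, with
uncorrelated data of unit variance, until there are $p$ vertices. Since
$1/(2M-2)\le2^{-h^2}\le2^{-p^2/(4c_0^2)}$, we arrive at our main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $p_0$ such that for every $p\ge p_0$
there exist a graph on $\{1,\dots,p\}$, a positive definite $S$ and a number
$0<\alpha\le2^{-cp^2}$ with the following properties. Started at or
sufficiently near the identity matrix, univariate ICF converges to a global
maximizer $\hat\Sigma$ of the likelihood. This maximizer is an isolated solution
of the likelihood equations, and
\[
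\|\Sigma^{(r)}-\hat\Sigma\|\asymp r^{-\alpha},\qquad
\ell(\hat\Sigma)-\ell(\Sigma^{(r)})\asymp r^{-1-2\alpha}.
\]
For any other list of univariate or multivariate updates, the same holds for a
non-empty open set of starting values.
\end{theorem}

Theorems~\ref{thm:upper} and \ref{thm:lower} together prove \eqref{eq:main}.

\section{Graphs with geometric convergence}

If the Hessian of $f$ at a root is nonsingular, then \eqref{eq:loj} holds there
with $\mu=2$, and any ICF sequence with this limit converges geometrically. The
derivative of $\nabla f$ with respect to $S$ is surjective, because
$S\mapsto\Sigma^{-1}S\Sigma^{-1}$ is invertible. By the parametric form of Sard's
theorem, all roots therefore have nonsingular Hessian for almost every $S$. We
now determine the graphs for which no data are exceptional.

Suppose that no four vertices of $G$ induce a path or a cycle. We show by
induction on $p$ that every root has positive definite Hessian. This is clear
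for one vertex. If $G$ is disconnected, $f$ is a sum over the components. If
$G$ is connected, some vertex $i$ is adjacent to all others \citep{wolk}.
Indeed, let $i$ have maximal degree. If there were a path $i\bi j\bi k$ with
$k\ne i$ not adjacent to $i$, then $i$ would have a neighbour $l\ne j$ not
adjacent to $j$, and $l,i,j,k$ would induce a path or a cycle. For $C=\{i\}$ we
may thus use $(B_C,\Lambda_C,\Sigma_{-C,-C})$ as variation independent
coordinates. By \eqref{eq:split}, $f$ is then the sum of $f_{-C}$ and the
criterion of an ordinary regression. The latter has a single critical point,
with positive definite Hessian, and this completes the induction.

For the converse, the path on four vertices was treated in
Example~\ref{ex:small}. For the four-cycle with missing edges $\{1,2\}$ and
$\{3,4\}$, let $S$ have unit diagonal, $S_{12}=S_{34}=1/2$, and zeros on the
edges. Then $I$ is a root, and the quadratic term of $f(I+A)$ is
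$\tr\{(S-I/2)A^2\}$. This is non-negative and vanishes only if $A$ annihilates
$(1,1,0,0)'$ and $(0,0,1,1)'$. As $A_{12}=A_{34}=0$, this means that $A$ is a
multiple of
\[
A_0=uv'+vu',\qquad u=2^{-1/2}(1,-1,0,0)',\quad v=2^{-1/2}(0,0,1,-1)'.
\]
Hence, for small $t$, the function $f$ has a unique minimizer near $I$ on the
slice $u'\Sigma v=t$, with positive definite Hessian within the slice. The
problem on the slice is invariant under interchanging and negating variables
$1,2$, under doing the same to $3,4$, and under exchanging the two pairs. The
minimizer is fixed by these symmetries and so has the form $sI+tA_0$. With
$z=s-t^2/s$ we find
\[
f(sI+tA_0)-4=3(\log s+s^{-1}-1)+(\log z+z^{-1}-1)\asymp(s-1)^2+t^4 .
\]
Thus $f$ has a $2$-flat minimum at $I$. An iteration of ICF is continuous and
fixes $I$, so \eqref{eq:above} holds for small $\mathcal N$ and starting values
near $I$. Lemma~\ref{lem:slow} again gives the rate $r^{-1/2}$.

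Finally, suppose that $V_0\subseteq V$ induces one of these two graphs. Extend
the data and a slow starting value by identity blocks. Changing the sign of a
variable outside $V_0$ preserves both, and each half-step has a unique
solution. So the variables outside $V_0$ remain uncorrelated with all others
and keep unit variance. The block $V_0$ then follows ICF for the induced graph,
with update sets $C\cap V_0$. We summarize.

\begin{theorem}\label{thm:geom}
If no four vertices of $G$ induce a path or a cycle, then ICF converges
geometrically for every positive definite $S$ and every starting value. For all
other graphs this is true for almost every $S$, but there are data and starting
values for which $\|\Sigma^{(r)}-\hat\Sigma\|\asymp r^{-1/2}$.
\end{theorem}

The graphs in the first case are those that are Markov equivalent to a directed
acyclic graph \citep{dr08}.

\section{Discussion}

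We have shown that ICF converges whenever the sample covariance matrix is
positive definite, and that the worst-case exponent of its rate is
$2^{-\Theta(p^2)}$. The likelihood values behave much better than the
estimates. Their error is always $o(1/r)$, although by Theorem~\ref{thm:lower}
no exponent larger than one is valid for all $p$.

The difference matters for stopping rules. In the models of
Theorem~\ref{thm:lower}, successive estimates differ by $O(r^{-1-\alpha})$, by
\eqref{eq:step}. A rule that stops once this difference is below $\varepsilon$
therefore stops after $O(1/\varepsilon)$ iterations, when the error is still at
least of order $\varepsilon^{\alpha}$. Since Lemma~\ref{lem:slow} uses only the
descent property, the same maxima slow down any other algorithm that satisfies
\eqref{eq:desc}.

These are worst-case statements. The slow data form a null set, although by
continuity any finite stretch of a slow run is approximated on an open set of
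data. We have not bounded the implied constants in Theorem~\ref{thm:upper}, and
that theorem does not assert that the limit is a global maximum. For sparse
graphs a gap remains. In terms of the number $k=p+m$ of parameters, our results
place the logarithm of the reciprocal worst-case exponent between constant
multiples of $k$ and $k\log k$, and we do not know its exact order.

\end{document}
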